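\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}

\newtheorem{mypro}{Proposition}
\newtheorem{mytho}{Theorem}
\newtheorem{mydef}{Definition}

\def\bE{{\mathbb{E}}}
\def\bR{{\mathbb{R}}}
\def\bC{{\mathbb{C}}}
\def\bQ{{\mathbb{Q}}}
\def\bF{{\mathbb{F}}}
\def\eps{\varepsilon}
\def\dv{\operatorname{div}}
\def\Cov{\operatorname{Cov}}
\def\fg{\mathfrak{g}}

\title{Parametric Identification from Lagged Covariances:\\ Generic Polynomial Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a nonlinear stationary diffusion $X_t\in\bR^d$ is determined by its lagged covariances. We consider generators $e^{Q}\dv(e^{-Q}A\nabla)$, where the confining potential $Q$ and the elliptic, possibly non-symmetric, matrix $A$ are unknown polynomials of given even degrees $n$ and $r$, with $n\ge 2r+4$. In every dimension we prove that, for almost every $(Q,A)$, the covariance function determines $(Q,A)$ within the whole model, up to translation and the reflection $X\to -X$. If the model has $p$ parameters, then $p+1$ lagged moments of order $\le 2$ determine almost every parameter up to reflection. When $A$ is constant and symmetric, the autocovariance of a \emph{single coordinate} determines almost every $(Q,A)$, up to the affine changes of variables which preserve that coordinate up to sign and shift. For these models we thus obtain a generic form of a conjecture of Azencott, Ren and Timofeyev, which is false as originally stated.
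\end{abstract}

\section{Introduction}

The covariance function of a stationary signal, or equivalently its power spectrum, is among the easiest statistics to measure, and stochastic models are routinely calibrated by matching it or related two-point statistics (see, e.g., \cite{abjt,hlz}). Covariances at fixed lags are also stable under small perturbations of the data. This matters in multiscale applications, where estimators based on short increments are biased \cite{ps}. A Gaussian process is determined by its mean and covariance function. For a nonlinear diffusion it is not clear how much of the model they retain.

This question is central to the \emph{indirect observability} theory of Azencott, Ren and Timofeyev \cite{art}. There one observes a process at $L^4$ distance $\rho$ from a stationary process $X_t$, and the mean and lagged covariances of $X_t$ are estimated with error $O(\rho)$. To pass from these moments to the parameter $\theta\in\bR^p$, the authors assume that $X_t$ is \emph{sparsely parametrized}, meaning that $\theta$ is a smooth function of $p$ lagged moments of order $\le2$. They conjecture that this holds for all stationary diffusions with coefficients analytic in $\theta$.

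The identification results known to us use richer data or special dynamics. Reversible diffusions can be recovered from the transition operator, that is, from the lagged covariances of \emph{all} functions of the state \cite{hs,ghr,nickl}. The stationary density determines the drift under structural conditions \cite{sd}. For linear equations, and for some partially observed near-linear equations in the plane, identifiability is analyzed in \cite{wang,bcrlb}. The obstacle in the nonlinear case is that the moment equations do not close. In the negative direction, scalar diffusions with a given linear drift and finite variance share the same autocorrelation, although their marginal law is nearly arbitrary \cite{bss}. General results on analytic models \cite{sontag} reduce infinitely many measurements to finitely many, but they do not say which parameters the measurements distinguish.

Here we treat diffusions with a polynomial potential $Q$ of even degree $n$ and a polynomial mobility matrix $A(x)$ of even degree $r$, where $n\ge 2r+4$. The dimension is arbitrary, the potential may have many wells, the noise may depend on the state, and the process need not be reversible. We prove that, outside a null and meagre set of parameters, the covariance function determines $Q$ and $A$ up to translation and reflection. The statement is global, since the competing parameter ranges over the whole model, and neither the noise nor the nonlinearity is assumed small. For constant symmetric $A$ we prove more: the autocovariance of one coordinate generically determines the entire $d$-dimensional model, up to the unavoidable affine changes of variables. To our knowledge, neither result was known even for quartic potentials. An elementary example shows that an exceptional set is needed, and that the conjecture of \cite{art} fails as stated.

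The proof rests on a weak form of moment closure. All derivatives of the covariance function at lag zero are linear combinations of $(n-1)^d$ stationary moments, with coefficients rational in $\theta$. We show that these moments are algebraically independent, so they can be treated as free variables. The resulting algebraic variety is ruled by linear spaces, one for each model up to scaling and symmetry, and we prove that this ruling is unique. Because that statement is algebraic, it can be checked with formal small noise expansions and then holds at every noise level. It implies that any correspondence between parameters with equal covariances is algebraic. Differentiating such a correspondence shows that it is trivial.

Several ingredients come from other fields. The moment reduction and the formal Laplace expansions belong to the theory of exponential periods \cite{pham}. Our independence proof is modelled on computations of differential Galois groups, such as those of Katz in one variable \cite{katz}. Reading Taylor coefficients from expansions at a critical point is familiar in semiclassical inverse problems \cite{gu}, where, unlike here, the data are known for a whole range of the small parameter. Detecting linear spaces by the second fundamental form is classical \cite{gh}, and the last step is in the spirit of generic Torelli theorems \cite{donagi}.

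Section \ref{setup} describes the model. Section \ref{moments} treats the stationary moments, and section \ref{rigid} the rigidity of the covariance map, with one technical proof deferred to the appendix. The main theorems are in section \ref{main}. Section \ref{appl} gives the application to indirect observability and the counterexample.

\section{Polynomial Diffusions Setup}\label{setup}
\subsection{Basic Hypotheses}

\paragraph{Notations.} The transpose of a real or complex matrix $B$ is $B^*$, and $Q_n$ is the homogeneous part of degree $n$ of $Q$. A subset of $\bR^p$ is \emph{negligible} if it lies in a countable union of compact Lebesgue-null sets. Such a set is null and meagre.

\paragraph{The model.} Fix $d\ge1$ and even integers $r\ge0$ and $n\ge 2r+4$. Let $\mathcal A$ be the space of all, of symmetric, or of scalar real $d\times d$ matrices. The parameter is $\theta=(Q,A)$, where\\
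-- $Q$ is a real polynomial of degree $n$ on $\bR^d$, taken modulo constants, with $Q_n(x)>0$ for $x\neq0$;\\
-- $A$ is an $\mathcal A$-valued polynomial of degree $r$, with $v^*A(x)v\ge c_0(1+|x|)^r|v|^2$ for some $c_0>0$.\\
These parameters form an open convex set $\Theta\subset\bR^p$. Let $X_t$ be the stationary solution of
\[
dX_t=(\dv A-A^*\nabla Q)(X_t)\,dt+(A+A^*)^{1/2}(X_t)\,dW_t,\qquad (\dv A)_j=\sum_i\partial_iA_{ij}.
\]
Its generator is
\begin{equation}\label{gen}
Lf=e^{Q}\dv(e^{-Q}A\nabla f),
\end{equation}
and its stationary density is proportional to $e^{-Q}$. This is the standard way to write a diffusion with prescribed stationary density \cite{mcf}. We write $\bE_\theta f$ for the stationary mean of a function $f$, and set
\[
\mu_\theta=\bE_\theta\, x,\qquad K_\theta(u)=\bE(X_0X_u^*)-\mu_\theta\mu_\theta^*.
\]

\paragraph{Observation schemes.} The data are the matrices $\pi K_\theta(u)\pi^*$, in one of two schemes.\\
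(I) All coordinates are observed: $\pi x=x$, and $r$, $\mathcal A$ are as above.\\
(II) One coordinate is observed: $\pi x=x_1$, $r=0$, and $\mathcal A$ is the space of symmetric matrices.

\paragraph{Symmetries.} If $g(x)=Bx+z$ is invertible, the process $g(X_t)$ has parameter
\[
g\theta=\big(Q\circ g^{-1},\,B(A\circ g^{-1})B^*\big).
\]
Let $G$ be the group of these maps with $\pi B=s\pi$ for some $s=s(g)>0$, and let $G_0$ be the subgroup where $s=1$. In both schemes $\dim G\ge d+1$. We denote by $\fg\theta$ the complexified tangent space to the $G$-orbit of $\theta$.

\begin{mydef}
Two parameters $\theta,\theta'$ are \emph{equivalent} if $\theta'=g\theta$ with $\pi B=\pm\pi$.
\end{mydef}

Equivalent parameters give the same data. Since $\mu_{g\theta}=g\mu_\theta$ and $K_{g\theta}(0)=BK_\theta(0)B^*$, these groups act properly on $\Theta$. In particular the set of equivalent pairs is closed.

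\subsection{Regularity of Lagged Covariances}

Put
\begin{equation}\label{mk}
m_0(\theta)=\pi K_\theta(0)\pi^*,\qquad m_k(\theta)=\bE_\theta\big[\pi x\,(L^k\pi x)^*\big]\quad(k\ge1).
\end{equation}

\begin{mypro}\label{reg}
The function $K_\theta(u)$ is real analytic on $\Theta\times(0,\infty)$. As $u\downarrow0$, $\partial_u^k\,\pi K_\theta(u)\pi^*$ converges to $m_k(\theta)$, together with its derivatives in $\theta$.
\end{mypro}

\begin{proof}
After the substitution $\psi=fe^{-Q/2}$, the operator $-L$ is associated with the form
\[
\int\big(\nabla\bar\varphi+\tfrac12\bar\varphi\nabla Q\big)^*A\,\big(\nabla\psi+\tfrac12\psi\nabla Q\big)\,dx
\]
on the space with squared norm $\int(1+|x|)^r\big(|\nabla\psi|^2+(1+|x|)^{2n-2}|\psi|^2\big)dx$. The form is bounded on this space and polynomial in $\theta$. For $\theta\in\Theta$ and $S=(A+A^*)/2$, its real part is
\[
\int \nabla\bar\psi^*S\nabla\psi+\big(\tfrac14\nabla Q^*S\nabla Q-\tfrac12\dv(S\nabla Q)\big)|\psi|^2\,dx,
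\]
which is coercive after adding a multiple of $\|\psi\|_2^2$. The associated operators $\mathcal H_\theta$ thus form a holomorphic family of type (B) near $\Theta$. Hence $e^{-u\mathcal H_\theta}$ is analytic in $(\theta,u)$ for $u>0$, and it is locally bounded and strongly continuous up to $u=0$ \cite[VII.4, IX.2]{kato}.

Smooth compactly supported functions are dense in the form domain, so for real $\theta$ this is the semigroup of the minimal diffusion. It fixes $e^{-Q/2}$, and so does its adjoint. The diffusion is therefore conservative and $e^{-Q}$ is invariant.

For polynomials $f$ we have $\mathcal H_\theta(fe^{-Q/2})=-(Lf)e^{-Q/2}$. Thus $\partial_u^k\bE(X_0X_u^*)$ is the pairing of $xe^{-Q/2}$ with $e^{-u\mathcal H_\theta}\big((L^kx)^*e^{-Q/2}\big)$, divided by $\int e^{-Q}$. Both vectors are holomorphic in $\theta$, and Vitali's theorem gives the convergence of derivatives.
\end{proof}

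\section{Algebraic Structure of Stationary Moments}\label{moments}

From now on $\theta$ may be complex. A point is \emph{general} if its coordinates are algebraically independent over $\bQ$. General points are dense. A function is \emph{algebraic} if it is a holomorphic branch of an algebraic function, and we shrink domains freely to avoid poles and branch points.

\subsection{Reduction to Finitely Many Moments}

Let $\mathcal B=\{0,\dots,n-2\}^d$ and $\nu=|\mathcal B|=(n-1)^d$. We call $Q$ \emph{admissible} if the products $(\nabla Q_n)^\gamma x^\beta$, with $\gamma\in\mathbb N^d$ and $\beta\in\mathcal B$, form a basis of $\bC[x]$. This holds for $Q_n=\sum x_i^n$. It suffices to check it in degrees $\le d(n-2)+1$, since higher degrees then follow by induction and a dimension count. So admissibility is the non-vanishing of one polynomial in $Q_n$ with rational coefficients.

Introduce the commuting operators $\delta_i=\partial_iQ-\partial_i$, and write $\delta\xi=\sum\delta_i\xi_i$ for a vector field $\xi$. Integration by parts gives
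\begin{equation}\label{ibp}
\bE_\theta[f\,\delta\xi]=\bE_\theta[\xi\cdot\nabla f].
\end{equation}
Let $Q$ be admissible. Comparing leading terms shows that
\begin{equation}\label{basis}
\{\delta^\gamma x^\beta\}\ \text{ and }\ \{(\nabla Q)^\gamma x^\beta\}\ \text{ are bases of $\bC[x]$ adapted to the degree filtration.}
\end{equation}
In particular $\xi\cdot\nabla Q$ is not constant for any nonzero affine field $\xi$, so $G$ acts locally freely at $\theta$.

Call \emph{moment functional} for $Q$ any linear form $M$ on $\bC[x]$ which vanishes on all $\delta\xi$. By \eqref{basis} such forms are freely parametrized by $(M(x^\beta))_{\beta\in\mathcal B}\in\bC^\nu$. The true expectation $\bE_\theta$ is one of them. Define
\[
R(\theta,M)=\Big(M\big[\pi x\,(L^k\pi x)^*\big]\Big)_{k\ge1},\qquad
V(M)=M[\pi x(\pi x)^*]-\frac{M(\pi x)M(\pi x)^*}{M(1)} .
\]
Each component of $R$ is linear in $M$ and rational in $\theta$ over $\bQ$. At $M=\bE_\theta$ we recover $(m_k)_{k\geq1}$ and $m_0$. Since $M(Lf)=0$, both $R$ and $V$ are invariant under the action
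\begin{equation}\label{action}
g(\theta,M)=\big(g\theta,\ s(g)^{-2}g_*M\big),\qquad (g_*M)(f)=M(f\circ g),\quad g\in G.
\end{equation}

\subsection{Critical Points and Formal Laplace Expansions}

For a complex critical point $c$ of $Q$, let $H=\nabla^2Q(c)$, and let $\omega_c=(\omega_{c,1},\dots,\omega_{c,d})$ be the eigenvalues of $A(c)^*H$.

\begin{mypro}\label{crit}
(a) A general $Q$ has $\nu$ critical points, all nondegenerate, and the matrix $(c^\beta)$ is invertible.\\
(b) For general $\theta$ and critical points $c\ne c'$, the $2d$ numbers $\omega_{c,i},\omega_{c',i}$ are linearly independent over $\bQ$.\\
(c) If $a_c$ are rational numbers with $\sum a_c=0$, and $\sum a_cQ(c)=0$ identically in $Q$, then all $a_c$ vanish.
\end{mypro}

\begin{proof}
By \eqref{basis} the $x^\beta$ form a basis of $\bC[x]/(\nabla Q)$. The polynomial $\sum(x_i^n/n-x_i)$ has $\nu$ nondegenerate critical points. This proves (a).

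The triples $(\theta,c,c')$ with $c\neq c'$ and $\nabla Q(c)=\nabla Q(c')=0$ form a vector bundle over the pairs of distinct points, hence an irreducible variety. So (b) only needs to be checked for one triple. Take $A=I$, $c=0$, $c'=e_1$ and $Q=f(x_1)+\frac12\sum_{i\ge2}l_i(x_1)x_i^2$, with $f$ quartic and $l_i$ affine. The $2d$ eigenvalues can then be prescribed freely.

The same irreducibility shows that the Galois group over $\bC(Q)$ acts doubly transitively on the critical points. It therefore acts irreducibly on $\{a\in\bQ^\nu:\sum a_c=0\}$. The relations in (c) form an invariant subspace. If it were nonzero, all critical values would coincide, which is false for $\sum(x_i^n/n-x_i)$.
\end{proof}

For a nondegenerate critical point $c$, let $M_c(f)\in\bC[[\hbar]]$ be the formal Laplace expansion at $c$ of the ratio $\int fe^{-Q/\hbar}/\int e^{-Q/\hbar}$. It is computed by Wick's rule with covariance $\hbar H^{-1}$. It satisfies
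\begin{equation}\label{laplace}
\begin{gathered}
M_c(f)=f(c)+O(\hbar),\qquad M_c(f\partial_iQ-\hbar\,\partial_if)=0,\\
\hbar^2\partial_\hbar M_c(f)=M_c(Qf)-M_c(Q)M_c(f).
\end{gathered}
\end{equation}
Indeed, order by order these are rational identities in the Taylor coefficients at $c$, and they hold at real nondegenerate minima by Laplace's method. By proposition \ref{crit}(a), the $M_c$ form a basis of the moment functionals for $Q/\hbar$, over the field of Laurent series in $\hbar$.

\subsection{Algebraic Independence of the Basic Moments}

\begin{mypro}\label{indep}
The functions $\bE_\theta x^\beta$, $\beta\in\mathcal B\setminus\{0\}$, are algebraically independent over $\bC(\theta)$.
\end{mypro}

\begin{proof}
Normalize $Q(0)=0$. Put $\Bbbk=\bC(Q,\hbar)$ and $Z_\beta=\int x^\beta e^{-Q/\hbar}dx$. Let $\mathcal I\subset \Bbbk[Y_\beta:\beta\in\mathcal B]$ be the ideal generated by the homogeneous polynomials vanishing at $Z$. We suppose $\mathcal I\ne0$ and derive a contradiction.

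View $Y$ as a moment functional for $Q/\hbar$. Extend the derivation $\mathcal D=\hbar^2\partial_\hbar$ by $\mathcal DY_\beta=Y(Qx^\beta)$. The vector $Z$ solves this system, so $\mathcal I$ is stable under $\mathcal D$. Extend scalars to $\overline{\bC(Q)}((\hbar))$ and write $Y=\sum_cY_cM_c$. By \eqref{laplace}, $\mathcal DY_c=M_c(Q)Y_c$. Each monomial $Y^a=\prod Y_c^{a_c}$ therefore satisfies
\[
\mathcal DY^a=w_aY^a,\qquad w_a=\sum a_cQ(c)+O(\hbar).
\]
By proposition \ref{crit}(c), distinct monomials of equal degree have distinct constant terms $w_a(0)$.

Let $F=Y^a+\sum_{a'\ne a} f_{a'}Y^{a'}$ be a homogeneous element of the extended ideal with minimal support. Then $\mathcal DF-w_aF$ has smaller support, so it vanishes. Thus $\mathcal Df_{a'}=(w_a-w_{a'})f_{a'}$. Since $\mathcal D$ raises the order in $\hbar$, all $f_{a'}$ vanish. Elements of minimal support span, so the extended ideal is generated by monomials, and its zero set is a union of proper linear subspaces. The irreducible components of this set are defined over $\bar{\Bbbk}$. Hence, on some open set,
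\[
\sum_\beta p_\beta Z_\beta=0,
\]
where the $p_\beta$ are algebraic functions and one of them equals $1$.

Now vary only the linear part of the potential, and write it as $Q-\ell\cdot x$, with $Q$ fixed and admissible and $\hbar$ absorbed in $Q$. The $Z_\beta$ are entire in $\ell$. The relation thus persists under analytic continuation of the $p_\beta$. Averaging over branches and clearing denominators gives a nontrivial relation with polynomial coefficients $p_\beta(\ell)$. Since $\ell_i\int fe^{\ell\cdot x-Q}=\int(\delta_if)e^{\ell\cdot x-Q}$, we get
\[
\int\Big(\sum_\beta p_\beta(\delta)x^\beta\Big)e^{\ell\cdot x-Q}\,dx=0\quad\text{for all }\ell .
\]
Then $\sum p_\beta(\delta)x^\beta=0$, which contradicts \eqref{basis}.
\end{proof}

\paragraph{Identity principle.} Let $\mathcal X=\{(\theta,M):M(1)=1\}$, and let $\Gamma(\theta)=(\theta,\bE_\theta)\in\mathcal X$ for admissible $\theta\in\Theta$. An algebraic function on $\mathcal X$, defined near a point of the graph $\Gamma$ and vanishing on $\Gamma$, vanishes identically. Otherwise the constant term of its minimal polynomial would contradict proposition \ref{indep}.

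\section{Rigidity of the Covariance Map}\label{rigid}

The image of $R$ is the union of the linear spaces $R(\theta,\bC^\nu)$. Part (b) of the next proposition implies that no other linear space of dimension $\nu$ in this image passes through a general point.

\begin{mypro}\label{ruling}
Let $(\theta,M)\in\bC^p\times\bC^\nu$ be general. In both schemes the following hold.\\
(a) The map $R(\theta,\cdot)$ is injective, and the kernel of $DR$ is the tangent space to the orbit of \eqref{action}.\\
(b) Let $W$ be a space of tangent vectors with $\dim W\ge\nu+d+1$, such that $D^2R(w,w')$ lies in the range of $DR$ for all $w,w'\in W$. Then $\dot\theta\in\fg\theta$ for every $(\dot\theta,\dot M)\in W$.
\end{mypro}

The proof is in appendix \ref{app}. We now deduce that maps which preserve the data are algebraic.

\begin{mypro}\label{alg}
(a) The map $m=(m_k)_{k\ge1}$ has rank $q=p-\dim G_0$ on a dense open subset of $\Theta$.\\
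(b) Let $U\subset\Theta$ be open and nonempty, and let $\Phi:U\to\Theta$ be analytic with $m_k\circ\Phi=m_k$ for all $k\ge0$. After shrinking $U$ and replacing each $\Phi(\theta)$ by an equivalent parameter, $\Phi$ is an algebraic local diffeomorphism, and
\begin{equation}\label{T}
\bE_{\Phi(\theta)}=T_\theta\,\bE_\theta\ \text{ in }\bC^\nu,\qquad \pi\mu_{\Phi(\theta)}=\pm\pi\mu_\theta+z(\theta),
\end{equation}
where the invertible matrix $T_\theta$ and the vector $z(\theta)$ are algebraic in $\theta$.
\end{mypro}

\begin{proof}
Let $\theta_0$ have finite stabilizer in $G_0$. Choose a real affine subspace $\Sigma$ through $\theta_0$ complementary to its $G_0$-orbit. For $\theta$ near $\theta_0$, define $\chi(\theta)\in G_0$ near the identity by $\chi(\theta)^{-1}\theta\in\Sigma$. The map $\chi$ is algebraic, and $\chi(g\theta)=g\chi(\theta)$ for $g\in G_0$ near the identity.

An infinitesimal action \eqref{action} is tangent to $\mathcal X$ only if it comes from $G_0$. So proposition \ref{ruling}(a) shows that $(R,\chi)$ is generically an immersion on $\mathcal X$. By the identity principle it is an immersion at $\Gamma(\theta)$ for a dense open set of $\theta$. As $m$ is $G_0$-invariant, this proves (a).

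\emph{Normalization of $\Phi$.} Choose an admissible $\theta_0\in U$ at which $m$ has rank $q$. Then $m$ also has rank $q$ at $\Phi(\theta_0)$. We claim that the stabilizer $S$ of $\Phi(\theta_0)$ in $G_0$, which is compact, is finite. The normal space to the orbit has dimension $q+\dim S$. Split it as $N^S\oplus N_1$, where $N^S$ is the fixed subspace. Invariance of $m$ gives $q\le\dim N^S$, so $\dim N_1\le\dim S$. Finite stabilizers occur on a dense set, so by the slice theorem \cite{palais} $S$ has orbits of dimension $\dim S$ in $N_1$. These orbits lie on spheres, which forces $\dim S=0$.

We may thus define $\chi'$ near $\Phi(\theta_0)$ in the same way as $\chi$. Replace $\Phi(\theta)$ by $\chi(\theta)\chi'(\Phi(\theta))^{-1}\Phi(\theta)$. Then $(m,\chi')\circ\Phi=(m,\chi)$, so $\Phi$ is a local diffeomorphism. Moving $\theta_0$ slightly, we may assume that $\theta_0$ and $\theta_0'=\Phi(\theta_0)$ are admissible, and that $R(\theta_0,\cdot)$ and $R(\theta_0',\cdot)$ are injective. We may also assume that $(R,\chi)$ and $(R,\chi')$ are immersions at $\Gamma(\theta_0)$ and $\Gamma(\theta'_0)$ respectively.

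\emph{Extension to free moments.} Choose components of $(R,\chi')$ which form local coordinates on $\mathcal X$ at $\Gamma(\theta_0')$. Equating them to the same components of $(R,\chi)$ defines an algebraic map $\hat\Phi$ with $\hat\Phi\circ\Gamma=\Gamma\circ\Phi$. By the identity principle,
\[
(R,V,\chi')\circ\hat\Phi=(R,V,\chi).
\]
In particular $\hat\Phi$ is locally biholomorphic. Write $\hat\Phi(\theta,M)=(\theta',M')$, and extend $\hat\Phi$ off $\mathcal X$ by $\hat\Phi(\theta,tM)=(\theta',tM')$. The extension preserves $R$, $V$ and $M(1)$.

\emph{The parameter $\theta'$ does not depend on $M$.} Fix $\theta$ and consider the immersion $(g,M)\mapsto g\hat\Phi(\theta,M)$, with $g$ near the identity in the complexification of $G$. Its composition with $R$ is $R(\theta,M)$, which is linear in $M$ and independent of $g$. Differentiating twice shows that its tangent space, of dimension $\nu+\dim G$, satisfies the hypothesis of proposition \ref{ruling}(b). So $M\mapsto\theta'$ is tangent to the $G$-orbits wherever $(\theta',M')$ is general, and everywhere by continuity.

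Fix also $M_0$, and let $\theta''=\theta'(\theta,M_0)$. We can now write
\[
\hat\Phi(\theta,M)=g(M)\,(\theta'',TM),\qquad g(M_0)=\mathrm{id}.
\]
Since $R(\theta'',TM)=R(\theta,M)$, the map $T$ is linear and invertible. Moreover $V(TM)=V(M)$. The rational function $V$ has its poles exactly on $M(1)=0$, so $(TM)(1)$ is a multiple of $M(1)$. Evaluating at $M_0$ gives $(TM)(1)=M(1)$. Since also $M'(1)=M(1)$, we get $s(g(M))=1$. Now $\chi'(\theta')=\chi(\theta)$ is independent of $M$, so $g(M)=\mathrm{id}$.

Therefore $\hat\Phi(\theta,M)=(\Phi(\theta),T_\theta M)$, with $\Phi$ and $T_\theta$ algebraic. Finally, comparing residues in $V(TM)=V(M)$ gives $(TM)(\pi x)=\pm M(\pi x)$ on the hyperplane $M(1)=0$. This is the second relation in \eqref{T}.
\end{proof}

\section{Identification from Lagged Covariances}\label{main}

We can now state the main result.

\begin{mytho}\label{thmain}
Let $d\ge1$, let $r\ge0$ and $n\ge2r+4$ be even, and let $\Theta$ be the model of section \ref{setup}. In each scheme there is a negligible set $\mathcal N\subset\Theta$ such that the following holds for every $\theta\in\Theta\setminus\mathcal N$ and \emph{every} $\theta'\in\Theta$.\\
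(I) If $K_{\theta'}(u)=K_\theta(u)$ on an open interval of lags, then $\theta'=g\theta$ with $g(x)=\pm x+z$ for some $z\in\bR^d$.\\
(II) Let $r=0$ and let $\mathcal A$ be the symmetric matrices. If the first coordinates have the same autocovariance on an open interval of lags, then $\theta'=g\theta$ for an invertible affine map $g$ with $(gx)_1=\pm x_1+z_1$.
\end{mytho}

We first prove a local statement, from which the theorem follows quickly.

\begin{mypro}\label{trivial}
Let $\Phi$ be as in proposition \ref{alg}(b). Then $\Phi(\theta)$ is equivalent to $\theta$ on a nonempty open subset of $U$.
\end{mypro}

\begin{proof}
Normalize $\Phi$ as in proposition \ref{alg}. Write $\Phi(\theta)=(Q',A')$, $\bE=\bE_\theta$ and $\bE'=\bE_{\Phi(\theta)}$, and let $\delta'$ be the operator attached to $Q'$. Polynomials in $x$ are allowed to have coefficients algebraic in $\theta$, and identities are meant identically in $\theta$. Write $f\approx f_1$ if $\bE'[x_1^j(f-f_1)]=0$ for all $j\ge0$.

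\textbf{Step 1. Three rules.}
\begin{itemize}
\item[(i)] If $\bE'f=0$, then $f=\delta'\xi$ with $\deg\xi\le\deg f-n+1$. In particular $f=0$ if $\deg f\le n-2$.
\item[(ii)] If $\Cov'(x_1,f)=\bE'f_1$, then $\bE'f$ is algebraic.
\item[(iii)] If $x_1f\approx f_1$ with $\deg f_1\le e$, then $f\approx f_2$ with $\deg f_2\le e-1$, where $f_2=0$ if $e=0$.
\end{itemize}
Since $\Phi$ is an algebraic local diffeomorphism, proposition \ref{indep} lets us replace $\bE'$ in such identities by any moment functional $M$ for $Q'$ with $M(1)=1$. Then (i) follows from \eqref{basis}. In (ii), the product $M(x_1)M(f)$ is affine in $M$ and $M(x_1)$ is not constant, so $M(f)$ does not depend on $M$.

For (iii), let $\mathcal J=\sum_{i\ge2}\delta'_i\bC[x]$. Elements of $\mathcal J$ are $\approx0$ by \eqref{ibp}. Modulo $\mathcal J$, each $f$ has a normal form $\sum_k(\delta_1')^k\varphi_k$, with $\varphi_k$ in the span of the $x^\beta$. If $k$ is the least index with $\varphi_k\neq0$, then $\bE'[x_1^kf]=k!\,\bE'\varphi_k\ne0$. So $f\approx0$ exactly when $f\in\mathcal J$.

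By \eqref{basis}, the leading forms of elements of $\mathcal J$ lie in the ideal $(\partial_2Q'_n,\dots,\partial_dQ'_n)$, and those of nonzero normal forms do not. For generic $Q'$ the sequence $\partial_2Q'_n,\dots,\partial_dQ'_n,x_1$ is regular, so $x_1$ is not a zero divisor modulo this ideal. Multiplication by $x_1$ therefore raises the degree of a nonzero normal form by exactly one. This proves (iii).

The three rules persist if $\Phi(\theta)$ is replaced by an equivalent parameter $g(\theta)\Phi(\theta)$ with $g$ algebraic. So does the following consequence of \eqref{T}: for each polynomial $f$ there is a polynomial $f^\sharp$ with $\bE f=\bE'f^\sharp$. By \eqref{T}, such a replacement makes the observed means equal.

Let $\mathcal S$ be the space of polynomials $f$, with coefficients independent of $\theta$, such that $\bE f=\bE'f$. Since $m_0$ is preserved, $\mathcal S$ now contains all polynomials of degree $\le2$ in $\pi x$.

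\textbf{Step 2. Differentiation.} Let $P$ be a fixed polynomial of degree $\le n$. Vary $\theta$ in the direction $\dot Q=P$, $\dot A=0$, and let $\dot Q'$ be the resulting variation of $Q'$. For $f\in\mathcal S$ we get $\Cov(f,P)=\Cov'(f,\dot Q')$. Setting $\tau P=\dot Q'+\bE P-\bE'\dot Q'$, this reads
\begin{equation}\label{tau}
\bE[fP]=\bE'[f\,\tau P],\qquad f\in\mathcal S .
\end{equation}
The case $f=x_1$ gives $\Cov'(x_1,\dot Q'-P^\sharp)=\bE'[(x_1P)^\sharp-x_1P^\sharp]$. By (ii), $\bE'\dot Q'-\bE P$ is algebraic, so $\tau P$ has algebraic coefficients.

If moreover $P\in\mathcal S$, then $\bE'(\tau P-P)=0$. By (i), $\tau P=P+\delta'\xi^P$ with $\xi^P$ affine. By \eqref{ibp},
\begin{equation}\label{xi}
\bE[fP]=\bE'[fP+\xi^P\cdot\nabla f],\qquad f,P\in\mathcal S,\quad \deg P\le n .
\end{equation}
Taking $f=x_i$ and using (i), we see that
\begin{equation}\label{xizero}
\xi^P_i=0\quad\text{whenever } P,\ x_i\text{ and }x_iP\text{ belong to }\mathcal S .
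\end{equation}

\textbf{Step 3. Recovery of the hidden coordinates in scheme (II).} For $P=x_1$, \eqref{xizero} gives $\xi^P_1=0$. Then \eqref{xi} shows by induction that all powers $x_1^k$ lie in $\mathcal S$. By \eqref{tau},
\[
x_1^{n-1}\,\tau x_i\approx\tau(x_1^{n-1}x_i),
\]
and the right side has degree $\le n$. Applying (iii) $n-1$ times gives $\tau x_i\approx y_i$ with $y_i$ affine. We may take the $y_i$ real and $y_1=x_1$. Thus $\bE[x_1^kx_i]=\bE'[x_1^ky_i]$ for all $k$.

A linear relation among $1,y_1,\dots,y_d$ would give an algebraic relation among the $\bE x_i$, which proposition \ref{indep} excludes. So we can use the $y_i$ as new coordinates for $\Phi(\theta)$. Step 2 applies to the new $\Phi$, and now $x_1^kx_i\in\mathcal S$ for all $k$ and $i$.

Fix $j$. Let $\xi$ and $\eta$ be the affine fields attached to $P=x_j$ and $P=x_1^2x_j$. By \eqref{xizero}, $\xi_1=\eta_1=0$. Computing $\bE[x_1^{k+2}x_ix_j]$ in two ways from \eqref{xi} gives $x_1^2\xi_i\approx\eta_i$. Two applications of (iii) yield $\xi_i\approx0$. Then \eqref{xi} shows that $x_ix_j\in\mathcal S$.

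\textbf{Step 4. Recovery of the potential.} In both schemes, $\mathcal S$ now contains all polynomials of degree $\le2$. By \eqref{xizero}, $\xi^P=0$ for $P=x_j$. By \eqref{xi}, $\mathcal S$ is stable under multiplication by each $x_j$. So the two stationary laws have the same moments. Their tails decay faster than exponentially, hence they coincide, and $Q'=Q$.

\textbf{Step 5. Recovery of the mobility.} In scheme (I), $m_1=-\bE A$. Thus $\bE'(A-A')=0$, and (i) gives $A'=A$ because $r\le n-2$.

In scheme (II), put $a=Ae_1$, $a'=A'e_1$ and $w=\nabla^2Q\,a$. Then $Lx_1=-a\cdot\nabla Q$, and
\[
m_1=-a_1,\qquad m_2=\bE[a^*\nabla^2Q\,a],\qquad m_3=-\bE[w^*Aw].
\]
By (i), $a^*\nabla^2Q\,a=a'^*\nabla^2Q\,a'$. The polynomials $\partial_i\partial_jQ$, $i\le j$, are linearly independent for generic $Q$, since they are for $Q=|x|^4$. So $a'=\pm a$, and $m_1$ fixes the sign.

Next, the products $w_iw_j$, $i\le j$, are generically independent modulo the range of $\delta$. Indeed, for $Q=\sum(x_i^n/n-x_i)$ and $a=(1,\dots,1)$ they reduce to nonzero multiples of $x_i^{n-2}x_j^{n-2}$ for $i<j$, and of $x_i^{n-3}+(n-3)x_i^{n-4}$ for $i=j$. Since $\bE'[w^*(A-A')w]=0$, rule (i) gives $A'=A$.
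\end{proof}

\paragraph{Proof of theorem \ref{thmain}.} By proposition \ref{reg}, equality of the data on an interval implies $m_k(\theta)=m_k(\theta')$ for all $k\ge0$. These equations define a real analytic subset of $\Theta\times\Theta$, because finitely many of them suffice on each compact cube \cite{frisch}. Remove the closed set of equivalent pairs. What remains is a countable union of analytic manifolds \cite{bm}.

Suppose that the projection $(\theta,\theta')\mapsto\theta$ has rank $p$ at a point of one of these manifolds. Then it has a local analytic section $\theta\mapsto(\theta,\Phi(\theta))$ consisting of non-equivalent pairs. This contradicts proposition \ref{trivial}. So the rank is always less than $p$, and by Sard's theorem the union $\mathcal N$ of the projections is negligible. \qed

\medskip
We now pass to finitely many moments, in scheme (I). Let $\iota\theta$ be the parameter of the reflected process $2\mu_\theta-X_t$. No lagged moment of order $\le2$ distinguishes $\theta$ from $\iota\theta$. The dimension count below is of the same kind as in \cite{sontag}.

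\begin{mytho}\label{thfinite}
Let $\Theta\subset\bR^p$ be as in theorem \ref{thmain}(I), and let $J\subset(0,\infty)$ be an open interval.\\
(a) There is a vector $\Psi^0$ of $p$ moments, made of the $d$ means and of $p-d$ entries of matrices $K(u)$ with $u\in J$, which is a local analytic diffeomorphism outside a proper analytic subset of $\Theta$.\\
(b) For almost every $(v,w,u)\in\bR^d\times\bR^d\times J$, the vector $\Psi=(\Psi^0,v^*K(u)w)$ of $p+1$ moments has the following property. For $\theta$ outside a negligible set, $\Psi$ is an immersion at $\theta$ and $\iota\theta$, and these are the only solutions $\theta'\in\Theta$ of $\Psi(\theta')=\Psi(\theta)$.
\end{mytho}

\begin{proof}
By proposition \ref{reg}, a tangent vector which annihilates $K(u)$ for all $u\in J$ annihilates all $m_k$. At a point given by proposition \ref{alg}(a), it is therefore an infinitesimal translation. Choose $p-d$ entries with independent differentials at this point, and add the means. The Jacobian of $\Psi^0$ is analytic and not identically zero, which proves (a).

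By Sard's theorem and (a), the $\theta$ for which $\Psi^0(\theta)$ is a critical value form a negligible set, which we discard. Consider the pairs of regular points with $\Psi^0(\theta)=\Psi^0(\theta')$ and $\theta'\notin\{\theta,\iota\theta\}$. They form an analytic manifold with countably many components, on which the first projection is a local diffeomorphism. By theorem \ref{thmain}, we can choose in each component a pair with $K_\theta\not\equiv K_{\theta'}$ on $J$. For almost every $(v,w,u)$, the moment $v^*K(u)w$ separates all the chosen pairs. It then fails to separate only on a proper analytic subset of each component, and these subsets have negligible projections.
\end{proof}

\section{Applications and Examples}\label{appl}

\paragraph{Estimation under indirect observability.} Let $\Psi$ and $\theta$ be as in theorem \ref{thfinite}(b), with $\theta$ in a known compact set $\Theta_0\subset\Theta$. Suppose that we only observe a process with $\sup_t\|Y^\eps_t-X_t\|_4\le\rho(\eps)$, where $\rho(\eps)\to0$. Theorem 1 of \cite{art} applies when $K$ is locally Lipschitz and the polynomials of degree $\le2$ in the past and in the future decorrelate at an integrable rate. It states that the empirical means and lagged covariances, computed from about $\rho^{-3}$ observations at time step $\rho$, have $L^2$ error $O(\rho)$.

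Both hypotheses hold here. The first follows from proposition \ref{reg}. For the second, $e^{-Q}$ satisfies a Poincar\'e inequality because $\frac14|\nabla Q|^2-\frac12\Delta Q\to\infty$. By ellipticity, all $L^2$ correlations between past and future then decay exponentially.

Let $\hat\Psi^\eps$ be the empirical version of $\Psi$, and let $\hat\theta^\eps$ be a measurable minimizer of $|\Psi(\cdot)-\hat\Psi^\eps|$ on $\Theta_0$. Theorem \ref{thfinite}(b) and compactness give
\[
\operatorname{dist}(\theta',\{\theta,\iota\theta\})\le C\,|\Psi(\theta')-\Psi(\theta)|\qquad\text{for all }\theta'\in\Theta_0,
\]
with $C$ depending on $\theta$, $\Theta_0$ and $\Psi$. Since $|\Psi(\hat\theta^\eps)-\Psi(\theta)|\le2|\hat\Psi^\eps-\Psi(\theta)|$, we obtain
\[
\big\|\operatorname{dist}(\hat\theta^\eps,\{\theta,\iota\theta\})\big\|_2=O(\rho(\eps)).
\]
Thus for almost every parameter, all coefficients of the drift and of the noise are estimated at speed $\rho$, up to reflection, without assuming sparse parametrization.

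\paragraph{Gradient diffusions seen through one coordinate.} Consider $dX_t=-\nabla Q(X_t)dt+\sqrt2\,dW_t$, with $Q$ of even degree $n\ge4$ and $Q_n>0$ off the origin. In scheme (II) the set of non-identified parameters is $G$-invariant, and $G$ acts transitively on positive definite matrices. By Fubini's theorem, this set meets $\{A=I\}$ in a null set. Hence for almost every $Q$, the power spectrum of the first coordinate determines $Q$ among all such potentials of degree $n$, up to a Euclidean motion with $(gx)_1=\pm x_1+z_1$.

\paragraph{The exceptional set cannot be omitted.} Take $d=2$ and $A=I$, and let $Q_\varphi$ be $x_1^4+x_2^4$ composed with the rotation of angle $\varphi\in(0,\pi/2)$. These diffusions have distinct laws, and their coefficients are analytic in $\varphi$. Each is a rotation of a pair of independent copies of the same centered scalar process. So the mean is zero, and $K(u)$ is a scalar matrix independent of $\varphi$. The conjecture of \cite{art} therefore fails as stated, even locally.

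\paragraph{Some condition on the degrees is needed.} Let $d=3$ and $r\ge n$, and allow non-symmetric $A$. Adding to $A$ the antisymmetric matrix of the map $v\mapsto\nabla Q\times v$ does not change the generator \eqref{gen}. So no parameter is identifiable in that range. We do not claim that $n\ge2r+4$ is optimal. Outside Step 5 of the appendix, only $n\geq 4$ and $r\le n-2$ are used.

\section{Conclusions}

For polynomial diffusions with even degrees $n\ge2r+4$, lagged moments of order $\le 2$ generically determine the whole non-Gaussian model up to one reflection. In agreement with the count conjectured in \cite{art}, $p$ moments are generically local coordinates, and one further moment gives global identification up to that reflection. For reversible models with constant noise, the spectrum of a single coordinate generically determines the hidden dynamics up to affine changes of variables.

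The degrees and the dimension are assumed known, and the proof describes neither the exceptional set nor the size of the stability constants. We do not know whether $p$ moments can suffice globally, or whether the exceptional set is empty in dimension one. General polynomial drifts, whose stationary densities are not of the form $e^{-Q}$ with $Q$ polynomial, are not covered.

\appendix
\section{Proof of Proposition \ref{ruling}}\label{app}

Both assertions concern the solutions of polynomial systems in finitely many unknowns with coefficients in $\bQ(\theta,M)$. By Hilbert's basis theorem and the Nullstellensatz, it is enough to prove them at one general point over any algebraically closed field of characteristic zero. We use the field $\bF$ of complex Puiseux series in $\hbar$.

Fix a general complex $\theta=(Q,A)$. Then $\theta_\hbar=(Q/\hbar,\hbar A)$ is general. Choose $M\in\bF^\nu$ with coordinates algebraically independent over the field generated by those of $\theta_\hbar$ and of the $M_c$. Then $(\theta_\hbar,M)$ is general, and $M=\sum_ct_cM_c$ with all $t_c\ne0$.

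\textbf{Step 1. Expansion at a critical point.} The generator of $\theta_\hbar$ is
\[
L=\hbar\dv(A\nabla\,\cdot\,)+b\cdot\nabla,\qquad b=-A^*\nabla Q .
\]
A tilde denotes the same object with $A^*$ in place of $A$. By \eqref{laplace}, $M_c(f_1Lf_2)=M_c(f_2\tilde Lf_1)$.

Fix $c$, and put $\omega=\omega_c$ and $\Omega=\operatorname{diag}(\omega)$. The $\omega_i$ are rationally independent. By Poincar\'e's formal linearization, there are formal coordinate changes $x=h(y)=c+\sum_{\alpha\ne0}h_\alpha y^\alpha$ and $x=\tilde h(\tilde y)$ with
\begin{equation}\label{conj}
b\circ h=-Dh\;\Omega y,\qquad \tilde b\circ\tilde h=-D\tilde h\;\Omega\tilde y,\qquad \sum_i\tilde h_{e_i}h_{e_i}^*=H^{-1}.
\end{equation}
The last normalization is possible because $H^{-1}(P^*)^{-1}$ diagonalizes $A(c)H$ whenever $P$ diagonalizes $A(c)^*H$. It leaves us free to rescale each pair $y_i,\tilde y_i$ by reciprocal factors. When $A$ is symmetric we may take $\tilde h=h$.

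Give $x-c$ weight $1$ and $\hbar$ weight $2$. The operator $L$ does not lower weights. Its weight-preserving part is an Ornstein--Uhlenbeck operator. The eigenfunctions of that operator are the Wick monomials in the linear parts of the $y_i$, with distinct eigenvalues $-\alpha\cdot\omega$. Solving weight by weight, we get formal series $\phi_\alpha$ starting with these Wick monomials, and series $\lambda_{c,\alpha}\in\bC[[\hbar]]$, with $L\phi_\alpha=\lambda_{c,\alpha}\phi_\alpha$. At each weight, the component of the error along the $\alpha$-th Wick monomial is absorbed in $\lambda_{c,\alpha}$, and the other components in $\phi_\alpha$. We have $\phi_0=1$ and $\lambda_{c,0}=0$.

The $\phi_\alpha$ form a topological basis over $\bC[[\hbar]]$, and $\phi_\alpha=y^\alpha$ modulo $\hbar$. Hence $x=c+\sum_\alpha(h_\alpha+O(\hbar))\phi_\alpha$, with $h_0=0$, and likewise for $\tilde L$. By adjointness, $M_c(\tilde\phi_\beta\phi_\alpha)=0$ for $\alpha\ne\beta$. By Wick's rule and \eqref{conj}, $M_c(\tilde\phi_\alpha\phi_\alpha)=\alpha!\,\hbar^{|\alpha|}(1+O(\hbar))$. Therefore
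\begin{equation}\label{expansion}
R_c:=R(\theta_\hbar,M_c)=\Big(\sum_{\alpha\ne0}\hbar^{|\alpha|}\,C_{c,\alpha}\,\lambda_{c,\alpha}^k\Big)_{k\ge1},
\end{equation}
where
\[
\lambda_{c,\alpha}=-\alpha\cdot\omega_c+O(\hbar),\qquad C_{c,\alpha}=C^0_\alpha+O(\hbar),\qquad C^0_\alpha=\alpha!\,(\pi\tilde h_\alpha)(\pi h_\alpha)^* .
\]
Each power of $\hbar$ in \eqref{expansion} involves finitely many coefficients, and these are holomorphic near $\theta$. So we may differentiate \eqref{expansion} termwise in $\theta$. A dot denotes such a derivative.

\textbf{Step 2. Separation of frequencies.} Let $p_{c,\alpha}$ be polynomials of degree $\le2$ over a finite extension of $\bC((\hbar))$, whose orders in $\hbar$ tend to infinity with $|\alpha|$. We claim that
\begin{equation}\label{sep}
\sum_{c}\sum_{\alpha\ne0}p_{c,\alpha}(k)\,\lambda_{c,\alpha}^k=0\ \text{ for all }k\ge1\quad\Longrightarrow\quad\text{all }p_{c,\alpha}=0 .
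\end{equation}
Otherwise the terms of lowest order in $\hbar$ would give a nontrivial finite relation among the sequences $k^j(-\alpha\cdot\omega_c)^k$. This is impossible, since the numbers $\alpha\cdot\omega_c$ are nonzero and distinct by proposition \ref{crit}(b).

\textbf{Step 3. One critical point determines the model infinitesimally: scheme (I).} We claim that in both schemes, for general $\theta$, all $C^0_\alpha$ are nonzero, and the solutions $(\dot\theta,\kappa)$ of
\begin{equation}\label{single}
\dot\omega=0,\qquad \dot C^0_\alpha=\kappa\,C^0_\alpha\quad(\alpha\neq0)
\end{equation}
form a space of dimension at most $\dim G$. The pairs $(\theta,c)$ with $\nabla Q(c)=0$ form an irreducible variety, and relabelling the $\omega_i$ only permutes the equations. By semicontinuity of the rank, it suffices to check each claim at one pair with rationally independent $\omega_i$. The corresponding parameter need not lie in $\Theta$.

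Take $c=0$, $A=I$, rationally independent $\omega_i\in(1,2)$, and
\[
Q=\tfrac12\sum\omega_ix_i^2+\Big(\sum x_i\Big)^3+\sum x_i^n .
\]
Here $\tilde h=h$ and $h_{e_i}=\omega_i^{-1/2}e_i$. Let $h^j$ denote the components of $h$. For $|\alpha|\ge2$, equation \eqref{conj} says that $(\alpha\cdot\omega-\omega_i)h^i_{\alpha}$ is the coefficient of $y^\alpha$ in $3(\sum_jh^j)^2+n(h^i)^{n-1}$. Since $\alpha\cdot\omega>2>\omega_i$, induction gives
\begin{equation}\label{pos}
h^i_{\alpha}>0\qquad\text{for all } i\text{ and }|\alpha|\ge2 .
\end{equation}
So $C_\alpha^0\ne0$ in scheme (I).

Consider a solution of \eqref{single} in scheme (I). Subtracting an infinitesimal translation and dilation, we may assume $\dot c=0$ and $\kappa=0$. We must show that $\dot\theta=0$. The equations $\dot C^0_\alpha=0$ give scalars $\kappa_\alpha$ with
\[
\dot h_\alpha=\kappa_\alpha h_\alpha,\qquad \dot{\tilde h}_\alpha=-\kappa_\alpha h_\alpha .
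\]
By the freedom in \eqref{conj} we may assume $\kappa_{e_i}=0$. Differentiating \eqref{conj} gives
\begin{equation}\label{varconj}
\dot b\circ h=-D\dot h\;\Omega y-(Db\circ h)\,\dot h ,
\end{equation}
and the same equation with tildes. Hence $\dot{\tilde b}=-\dot b$. It follows that $\dot b=\frac12(\dot A-\dot A^*)\nabla Q$, so $\dot b\cdot\nabla Q=0$.

Suppose that some $\kappa_\alpha\ne0$. Among such $\alpha$ of minimal length, take the lexicographically largest. By \eqref{varconj}, the coefficient of $y_1y^\alpha$ in $(\dot b\cdot\nabla Q)\circ h$ is
\[
-\kappa_\alpha\sqrt{\omega_1}\,(\alpha\cdot\omega-\omega_1)\,h^1_{\alpha},
\]
which is nonzero by \eqref{pos}. This contradiction shows that $\dot h=\dot{\tilde h}=0$.

Now \eqref{conj} gives $\nabla^2\dot Q(0)=0$, and \eqref{varconj} gives $\dot A^*\nabla Q+\nabla\dot Q=0$. If $\dot A$ were not constant, its leading form would give a nontrivial relation among $x_1^{n-1},\dots,x_d^{n-1}$ with coefficients of degree $\le r<n-1$. No such relation exists, so $\dot A$ is constant. Differentiating at $x=0$ gives $\dot A^*\Omega=0$. Hence $\dot\theta=0$.

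\textbf{Step 4. The same claim in scheme (II).} After a rational linear change of variables we may take $\pi x=\sum x_i$. We keep $\tilde h=h$. By \eqref{pos}, all $\pi h_\alpha$ are nonzero for general $\theta$. So $C^0_\alpha\neq0$, and \eqref{single} is equivalent to
\[
\dot\omega=0,\qquad \pi\dot h_\alpha=\tfrac\kappa2\,\pi h_\alpha\quad(\alpha\ne0).
\]
We check the rank of this system at $c=0$, $A=I$ and $Q=\sum(\omega_ix_i^2/2+x_i^n/n)$. As before we may assume $\dot c=0$ and $\kappa=0$.

The formal vector field $\xi=\dot h\circ h^{-1}$ satisfies $\pi\xi=0$. By \eqref{varconj},
\begin{equation}\label{bracket}
\dot b=(b\cdot\nabla)\xi-(\xi\cdot\nabla)b .
\end{equation}
Let $f_j=(b\cdot\nabla)^j\pi x$. The series $f_j\circ h=(-\Omega y\cdot\nabla_y)^j\pi h$ has zero variation. So $\xi\cdot\nabla f_j=-\dot f_j$ is a polynomial for every $j\ge0$.

We show that the vectors $\nabla f_j(x)$ span $\bC^d$ at every $x\in\bC^d$. The flow of $b$ acts separately on each coordinate. With $l=n-2$, the derivative of its $i$-th component with respect to $x_i$ is
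\[
J_i(t)=e^{-\omega_it}\Big(1+\frac{x_i^l}{\omega_i}\big(1-e^{-l\omega_it}\big)\Big)^{-1-1/l}.
\]
If $v\cdot\nabla f_j(x)=0$ for all $j$, then $\sum v_iJ_i(t)=0$ near $t=0$. Continue this identity to $t\to+\infty$, avoiding the singularities. Each $J_i$ is asymptotic to a nonzero multiple of $e^{-\omega_it}$, or of $e^{l\omega_it}$ when $x_i^l=-\omega_i$. These rates are distinct, so $v=0$.

By the Nullstellensatz the $\nabla f_j$ generate the module $\bC[x]^d$. Hence $\xi$ is a polynomial field. Suppose that its leading form $\zeta$ has degree $\ge2$. Since $\deg\dot b\le n-1$, equation \eqref{bracket} gives
\[
\sum_jx_j^{n-1}\partial_j\zeta_i=(n-1)x_i^{n-2}\zeta_i .
\]
Comparing degrees in $x_j$ for $j\ne i$ shows that $\zeta_i$ depends only on $x_i$. Then $\sum\zeta_i=0$ forces $\zeta=0$, a contradiction. So $\xi$ is linear with $\pi\xi=0$, and it belongs to the Lie algebra of $G_0$. Subtracting its action gives $\dot h=0$. The last paragraph of Step 3 then gives $\dot\theta=0$.

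\textbf{Step 5. Variations which preserve all frequencies.} We claim that for general $\theta$,
\begin{equation}\label{count}
\dim\{\dot\theta:\ \dot\omega_{c,i}=0\text{ for all }c,i\}\le\nu+d-1 .
\end{equation}
By semicontinuity it suffices to check this, with $\dot A$ an arbitrary matrix of degree $\le r$, at $A=I$ and $Q=\sum a_i(x_i^n/n-x_i)$, where the $a_i>0$ are distinct. The critical points form the grid $c_j^{n-1}=1$. The Hessians are diagonal with simple eigenvalues. First order perturbation gives $\dot c_i=-\partial_i\dot Q(c)/H_{ii}$ and
\[
c_i\,\dot\omega_{c,i}=\big[(n-1)a_i\dot A_{ii}+(x_i\partial_i-n+2)\partial_i\dot Q\big](c).
\]
The bracket has degree $\le n-1$. If it vanishes on the grid, it is a linear combination of the $x_j^{n-1}-1$.

A monomial $x^\gamma$ of $\dot Q$ contributes $\gamma_i(\gamma_i-n+1)x^{\gamma-e_i}$ to the bracket. So $\dot Q$ contains only monomials of degree $\le r+1$ and the $d+d^2$ monomials divisible by some $x_j^{n-1}$. Moreover $\dot Q$ determines the diagonal of $\dot A$. Adding the off-diagonal entries of $\dot A$, and recalling that $Q$ is taken modulo constants, we see that \eqref{count} follows from
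\[
\binom{r+1+d}{d}+d^2+d(d-1)\binom{r+d}{d}\le(2r+3)^d\le\nu .
\]
The second inequality is the hypothesis $n\ge2r+4$. For the first, the left side equals $r+3$ when $d=1$, and $(3r^2+11r+18)/2$ when $d=2$. For $d\ge3$ it is at most
\[
(2d^2+1)\binom{r+d}{d}\le3^d\prod_{j=1}^d\Big(1+\frac rj\Big)\le3^d\Big(1+\frac{2r}3\Big)^d,
\]
by the arithmetic-geometric mean inequality.

\textbf{Step 6. Conclusion.} The assertions of the proposition do not depend on the choice of local coordinates. We use the formal coordinates $(\theta,t)$, in which $R=\sum_ct_cR_c(\theta)$. A linear system over $\bC[[\hbar]]$ has rank at least that of its reduction modulo $\hbar$.

Suppose that $\partial_{\dot\theta}R_c=\kappa R_c$ for one critical point $c$. By \eqref{sep}, $\dot\lambda_{c,\alpha}=0$ and $\dot C_{c,\alpha}=\kappa C_{c,\alpha}$ for all $\alpha\neq0$. This system reduces to \eqref{single}, so its solution space has dimension at most $\dim G$. The action of $G$ already provides a solution space of that dimension. Hence
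\begin{equation}\label{one}
\partial_{\dot\theta}R_c\in\bF R_c\quad\Longrightarrow\quad\dot\theta\in\fg\theta .
\end{equation}

By \eqref{sep} the $R_c$ are linearly independent, so $R(\theta_\hbar,\cdot)$ is injective. If $\sum_c(t_c\partial_{\dot\theta}R_c+\dot t_cR_c)=0$, then each summand vanishes by \eqref{sep}, and $\dot\theta\in\fg\theta$ by \eqref{one}. Subtracting the corresponding infinitesimal action and using injectivity proves (a).

Let $W$ be as in (b), and let $w=(\dot\theta,\dot t)\in W$. Elements of the range of $DR$ contain no terms $k^2\lambda_{c,\alpha}^k$. In $D^2R(w,w)$ the coefficient of such a term is
\[
t_c\,\hbar^{|\alpha|}\,C_{c,\alpha}\,\big(\dot\lambda_{c,\alpha}/\lambda_{c,\alpha}\big)^2 .
\]
By \eqref{sep}, all $\dot\lambda_{c,\alpha}$ vanish. By \eqref{count}, the $\theta$-components of $W$ span a space of dimension at most $\nu+d-1$. So the vectors $(0,t')\in W$ form a space of dimension at least two, and we can choose one with $t'$ not proportional to $t$.

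For any $w=(\dot\theta,\dot t)\in W$, the hypothesis gives $\eta$ and $\sigma_c$ such that
\[
\sum_ct'_c\,\partial_{\dot\theta}R_c=D^2R\big(w,(0,t')\big)=\sum_c\big(t_c\,\partial_\eta R_c+\sigma_cR_c\big).
\]
By \eqref{sep} and \eqref{one}, $t'_c\dot\theta-t_c\eta\in\fg\theta$ for every $c$. Using two critical points with different ratios $t'_c/t_c$, we get $\dot\theta\in\fg\theta$. This proves (b). \qed

\end{document}
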